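\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cut}{Cut}
\def\eps{\epsilon}
\def\bbR{\mathbb R}
\def\bbP{\mathbb P}
\def\bbE{\mathbb E}
\def\cC{\mathcal C}
\def\cH{\mathcal H}
\def\cQ{\mathcal Q}
\def\cX{\mathcal X}
\def\one{\mathbf 1}
\floatstyle{ruled}
\newfloat{algo}{thp}{lop}
\floatname{algo}{Algorithm}

\begin{document}
\title{Consistency of Balanced Graph Cuts \\ When the Number of Neighbors is Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent {\bf Abstract.}
We study clustering by Cheeger cuts, ratio cuts and normalized cuts of a neighborhood graph built on $N$ random points in a Euclidean domain. The known consistency theorems require the average degree to grow faster than $\log N$. We show that the logarithm is not needed once the cut is computed on the largest connected component. On a $k$-nearest neighbor graph, a large enough constant $k$ gives the same limiting clusters as $k\to\infty$, in every dimension $d\ge2$ and for non-uniform densities. On a graph with a fixed radius, it is enough that the average degree tends to infinity, however slowly, and this is necessary for consistency under every density. For the uniform density on a smooth domain, the transition between inconsistency and consistency occurs exactly at the percolation threshold.
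}

\section{Introduction}

A common way to cluster a point cloud is to join nearby points by edges and to look for a balanced partition that cuts few of them~\cite{HK,SM}. As the sample grows, one hopes that the optimal partition approaches a partition of the underlying distribution. This has been proved for graphs whose degrees are much larger than the logarithm of the sample size~\cite{GSBLB,MP,GT}. In applications, each point is usually given a small, fixed number of neighbors. Such a graph does not resemble a continuum at the scale of its edges: it has voids everywhere, and an optimal cut is free to weave through them. We ask whether the clusters it produces still have the right limit.

\subsection{Mathematical framework}
\label{sec:setting}

Let $\Omega\subset\bbR^d$, $d\ge2$, be a bounded, connected, open set with Lipschitz boundary. The data $\cX=\{x_1,\dots,x_N\}$ are drawn independently from a density $\rho$ that is continuous and positive on $\overline\Omega$. There is then a constant $\kappa\ge1$ such that $\kappa^{-1}\le\rho\le\kappa$ and
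\begin{gather}
\vol(B(x,t)\cap\Omega)\ge\kappa^{-1}t^d,\quad \forall x\in\Omega,\ t\le\diam(\Omega); \label{eq:vol}\\
\text{any } x,y\in\Omega \text{ are joined by a path in $\Omega$ of length at most } \kappa\|x-y\|. \label{eq:path}
\end{gather}

The {\em $\eps$-graph} joins two points when they are within distance $\eps$. The {\em $k$-NN graph} joins them when one is among the $k$ nearest neighbors of the other (symmetric version), or when each is (mutual version). Everything below applies to both versions. For the $k$-NN graph we set $\eps=(k/N)^{1/d}$. In all cases
$$\lambda=N\eps^d$$
is the order of the average degree. We assume $\lambda\le(\log N)^2$ throughout, denser graphs being the subject of the earlier work.

Let $\cC$ be the connected component with the most vertices. Let $\hat\mu$ be a probability measure on $\cC$, either uniform or proportional to the degrees. For $A\subset\cX$, let $\Cut(A)$ be the number of edges with exactly one end in $A$, and put
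$$\hat P(A)=\frac{\Cut(A)}{N^2\eps^{d+1}}=\frac{\eps^{d-1}}{\lambda^2}\Cut(A).$$
Fix $K\ge2$. A partition of $\cC$ into non-empty sets $A_1,\dots,A_K$ is scored by
\begin{equation}\label{eq:obj}
\hat\Phi=\sum_{i=1}^K\frac{\hat P(A_i)}{\hat\mu(A_i)}\qquad\text{or}\qquad \hat\Phi=\max_{i}\frac{\hat P(A_i)}{\hat\mu(A_i)}.
\end{equation}
Depending on $\hat\mu$, the sum is the ratio cut or the normalized cut, and the maximum is the Cheeger cut or the conductance. We write $\hat h$ for the minimum of $\hat\Phi$.

The population problem involves a weight $w$ and a probability measure $\mu$. For the $\eps$-graph $w=\rho^2$, and for the $k$-NN graph $w=\rho^{1-1/d}$. The measure $\mu$ has density $\rho$, except for the $\eps$-graph with degree weights, where its density is proportional to $\rho^2$. For a set $E$ of finite perimeter, with reduced boundary $\partial^*E$, let
$$P_w(E)=\int_{\partial^*E\cap\Omega}w\,d\cH^{d-1}.$$
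For a partition of $\Omega$ into such sets $E_1,\dots,E_K$, all of positive volume, define $\Phi$ as in (\ref{eq:obj}) with $P_w$ and $\mu$ in place of $\hat P$ and $\hat\mu$. Let $h$ be its infimum. The error of a partition of $\cC$ is
$${\rm err}(A_1,\dots,A_K)=\inf\Big\{\sum_i d_{\rm BL}\big(\hat\mu|_{A_i},\mu|_{E_i}\big):\ \Phi(E_1,\dots,E_K)=h\Big\},$$
where $d_{\rm BL}$ is the bounded Lipschitz distance, which metrizes weak convergence. If the optimal partition is unique up to relabeling and its boundaries have zero volume, a vanishing error implies that a vanishing proportion of $\cC$ is mislabeled.

\begin{center}
\parbox{0.9\textwidth}{{\bf Consistency.} {\it For every sequence $\zeta_N\downarrow0$, the largest error of a partition with $\hat\Phi\le(1+\zeta_N)\hat h$ tends to zero in probability.}}
\end{center}

\subsection{In this paper}

Section~\ref{sec:main} establishes consistency for the $\eps$-graph as soon as $\lambda\to\infty$, and for the $k$-NN graph as soon as $k$ exceeds a constant. Section~\ref{sec:opt} shows that the first condition cannot be weakened, and locates the exact threshold for uniform data. Section~\ref{sec:discussion} compares the two graphs and lists what remains open. The proofs occupy Section~\ref{sec:proofs}, with the supporting lemmas proved in Appendix~\ref{sec:aux}.

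The argument rests on a decomposition of an arbitrary cut into small contours, which can be erased, and large connected interfaces. A large interface is too big to lie mostly in atypical parts of the sample. Its size is therefore controlled by the number of edges it cuts, and that number changes little when the density is perturbed. The second fact lets us replace $\rho$ locally by a constant, even though the $k$-NN graph is not monotone in the sample.

\subsection{Related work}

Maier, von Luxburg and Hein~\cite{MLH} compute the limit of the cut along a fixed hyperplane, and find the weights $\rho^2$ and $\rho^{1-1/d}$. Arias-Castro, Pelletier and Pudlo~\cite{APP} prove consistency when the minimization is restricted to regular sets. For unrestricted minimization, Garc\'ia Trillos, Slep\v cev, von Brecht, Laurent and Bresson~\cite{GSBLB}, building on~\cite{GS}, treat the $\eps$-graph with $\lambda\gg\log N$ when $d\ge3$ and $\lambda\gg(\log N)^{3/2}$ when $d=2$. M\"uller and Penrose~\cite{MP} reach $\lambda\gg\log N$ in the plane as well. Garc\'ia Trillos~\cite{GT} treats $k$-NN graphs, again with $k$ growing faster than $\log N$, and rates of convergence for $\eps$-graphs are given in~\cite{GMT}. For the whole $\eps$-graph the order $\log N$ is necessary, because isolated points give cuts of value zero. The experiments in~\cite{GSBLB} suggest that cutting the largest component removes this obstacle. To our knowledge, the question of whether it does has remained open.

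Several related limits are known at bounded degree. Armstrong and Venkatraman~\cite{AV} obtain spectral convergence for the Laplacian of the $\eps$-graph on homogeneous Poisson points. Cut energies have been homogenized on stationary random lattices without large voids or dense clumps~\cite{ACR}, and on homogeneous Poisson points in the plane~\cite{BP}. For bond percolation on $\mathbb Z^d$, the limit of a modified Cheeger constant is found in~\cite{BLPR,Gold3}, and that of the unmodified one, for $d=2$, in~\cite{Gold2}. From this literature, and from~\cite{CT}, we borrow the definition of a surface tension by subadditivity and the covering and slicing arguments for the lower bound. Lemma~\ref{lem:animals} is a variant of the lattice animal bounds in~\cite{CGGK,Martin}. The use of parity in Lemma~\ref{lem:contours} is close to Tim\'ar's~\cite{Timar}. The chain of balls in Lemma~\ref{lem:local} is the device Arias-Castro~\cite{AC} uses to bound the Cheeger constant of a connected neighborhood graph.

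\subsection{Additional notation}

Limits are taken as $N\to\infty$, and `with high probability' means with probability tending to one. The letters $c,C$ stand for positive constants that do not depend on $N$. We write $\omega_d$ for the volume of the unit ball, $P(E;U)=\cH^{d-1}(\partial^*E\cap U)$, and
$$\sigma_0=\frac12\int_{\|v\|\le1}|v_1|\,dv=\frac{\omega_{d-1}}{d+1}.$$
The critical intensity for percolation of the unit-radius graph on a Poisson process in $\bbR^d$ is denoted by $\lambda_c$. A {\em labeling} is a function $u$ with values in $\{0,1\}$, and $\Cut(u)$ counts the edges whose ends have different labels.

\section{Balanced cuts on some standard neighborhood graphs}
\label{sec:main}

The procedure is given in Algorithm~\ref{algo}. It differs from the usual one only in Step 2, which has no effect on a connected graph.

\begin{algo}[ht]
\caption{Balanced cut of the largest component}\label{algo}
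\begin{tabular}{p{6in}}
{\bf Input:} the data $\cX$; the radius $\eps$ or the number of neighbors $k$; the number of clusters $K$.\\
{\bf Output:} $K$ clusters and a set of unassigned points.\\[.05in]
{\bf 1:} Build the neighborhood graph.\\
{\bf 2:} Keep its largest component $\cC$ and leave the other points unassigned.\\
{\bf 3:} Return a partition of $\cC$ that minimizes $\hat\Phi$.
\end{tabular}
\end{algo}

\subsection{Graphs with a fixed radius}

\begin{theorem}\label{th:eps}
In the model of Section~\ref{sec:setting}, use the $\eps$-graph with $N\eps^d\to\infty$. Then Algorithm~\ref{algo} is consistent. Moreover, $|\cC|/N\to1$ and $\hat h\to\sigma_0h$ in probability.
\end{theorem}

Section~\ref{proof:main} contains the proof. Neither the limiting partition nor the limiting value changes as the graph passes below the connectivity threshold.

\subsection{Nearest neighbor graphs}

\begin{theorem}\label{th:knn}
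There is $k_0$, depending only on $d$ and $\kappa$, such that in the model of Section~\ref{sec:setting}, Algorithm~\ref{algo} on the $k$-NN graph is consistent for every sequence $k\ge k_0$. If $k$ is fixed, then $|\cC|/N\to\theta_k$ and $\hat h\to\sigma_kh$ in probability, where $\theta_k,\sigma_k>0$ depend only on $k$, $d$ and the version of the graph. If $k\to\infty$, these limits are $1$ and $\sigma_0\,\omega_d^{-1-1/d}h$.
\end{theorem}

This is also proved in Section~\ref{proof:main}. The reason a constant $k$ suffices is that the $k$-NN rule commutes with rotations and dilations. Whatever a cut saves by passing through voids, it saves the same proportion at every location and in every direction. The saving affects $\sigma_k$ and leaves the optimal partition unchanged.

\section{Optimality in terms of sparsity}
\label{sec:opt}

Theorem~\ref{th:knn} uses $O(N)$ edges, which is the least possible order for a graph that connects a positive fraction of the data. For the $\eps$-graph we can be more precise.

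\begin{proposition}\label{prop:sub}
Use the $\eps$-graph, and suppose that $\liminf_N\lambda\cdot\sup_B\rho<\lambda_c$ for some ball $B\subset\Omega$. Then Algorithm~\ref{algo} is not consistent.
\end{proposition}

See Section~\ref{proof:sub} for the proof. If $\lambda$ does not tend to infinity, the proposition applies to any density that is small enough on some ball. Hence $N\eps^d\to\infty$ is necessary and sufficient for consistency under every density. For the uniform density, the condition in Proposition~\ref{prop:sub} is sharp, including the constant.

\begin{theorem}\label{th:perc}
Assume that $\rho$ is constant and that $\Omega$ has a $C^1$ boundary. Use the $\eps$-graph with $\lambda$ fixed and $\lambda\rho>\lambda_c$. Then Algorithm~\ref{algo} is consistent, and $\hat h\to\sigma h$ in probability for some $\sigma>0$.
\end{theorem}

We prove it together with the first two theorems in Section~\ref{proof:main}.

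\section{Discussion}
\label{sec:discussion}

\subsection{Selecting the graph}

A familiar rule is to take $k$ of order $\log N$, so that the graph is connected. For balanced cuts, Theorem~\ref{th:knn} shows that this is not required. Past a constant, increasing $k$ changes the fraction of unassigned points and the scale of the objective, but not the limiting clusters. The $\eps$-graph is not invariant under dilations, which is why Theorem~\ref{th:perc} is confined to constant densities.

\subsection{Remaining questions}

Our results are qualitative and give no rate of convergence. We have not identified the smallest admissible $k_0$, and we do not treat the critical case $\lambda\rho=\lambda_c$. Finally, as in~\cite{GSBLB,MP,GT}, the theorems concern the optimization problem and not a particular solver. They apply to any method that solves Step 3 within a factor $1+o(1)$.

\section{Proofs}
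\label{sec:proofs}

We treat four cases at once:
\begin{center}
(a) the setting of Theorem~\ref{th:eps};\qquad (b) the $k$-NN graph with $k\to\infty$;\\
(c) the $k$-NN graph with $k\ge k_0$ fixed;\qquad (d) the setting of Theorem~\ref{th:perc}.
\end{center}
This covers Theorem~\ref{th:knn}, since every sequence $k$ has a constant or a divergent subsequence. We set $\sigma=\sigma_0$ in case (a) and $\sigma=\sigma_0\omega_d^{-1-1/d}$ in case (b). In cases (c) and (d), $\sigma\ge0$ is defined in Lemma~\ref{lem:tension}.

All samples are built from one unit-rate Poisson process $\Pi$ on $\bbR^d\times(0,\infty)$. We take
$$\cX=\{x\in\Omega:(x,\tau)\in\Pi,\ \tau\le t_N\rho(x)\},$$
where $t_N$ is the smallest value that yields $N$ points. This has the required law, and $t_N/N\to1$ almost surely.

\subsection{Proof of Theorems~\ref{th:eps}, \ref{th:knn} and \ref{th:perc}}
\label{proof:main}

It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. We use only countably many statements that hold with high probability or in probability. By the Borel--Cantelli lemma and a diagonal argument, we may thus assume that each of them holds almost surely, for large $N$ or in the limit. Under this convention we verify the following.

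\begin{itemize}
\item[] {\bf (A1)} $\hat\mu\to\mu$ weakly, and $|\cC|/N$ has a positive limit, equal to $1$ in cases (a) and (b).
\item[] {\bf (A2)} With $\gamma=1/(2d-2)$, uniformly over $A\subset\cC$,
$$\min\{\hat\mu(A),\hat\mu(\cC\setminus A)\}\le C\hat P(A)^{1+\gamma}+o(1)\hat P(A).$$
\item[] {\bf (A3)} Any sequence of sets $A\subset\cC$ with $\hat P(A)$ bounded has a subsequence along which $\hat\mu|_A\to\mu|_E$ weakly and $\liminf\hat P(A)\ge\sigma P_w(E)$, for some set $E$ of finite perimeter.
\item[] {\bf (A4)} $\limsup\hat h\le\sigma h$.
\end{itemize}

Take partitions with $\hat\Phi\le(1+\zeta_N)\hat h$. By (A4), $\hat P(A_i)\le C\hat\mu(A_i)$ for each $i$. Also $\hat P(A_i)>0$, because $\cC$ is connected. If $\hat\mu(A_i)\le1/2$, then (A2) gives $1\le C\hat P(A_i)^\gamma+o(1)$, so that $\hat P(A_i)\ge c$ and $\hat\mu(A_i)\ge c$. Thus all the parts have mass at least $c$. Since some part has mass at most $1/2$, we also get $\hat h\ge c$, and (A4) forces $\sigma>0$.

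By (A3), any subsequence has a further one along which $\hat\mu|_{A_i}\to\mu|_{E_i}$ for all $i$. The $E_i$ have positive mass, and by (A1) they partition $\Omega$ up to null sets. Moreover,
$$\sigma h\le\sigma\Phi(E_1,\dots,E_K)\le\liminf\hat\Phi\le\limsup\hat\Phi\le\sigma h.$$
So the limit partition is optimal, the error tends to zero, and $\hat h\to\sigma h$. \qed

\subsection{Good cells and contours}

For $y\in\Omega$, let $r(y)=\eps$ for the $\eps$-graph. For the $k$-NN graph, let $r(y)$ be the distance from $y$ to its $(k+1)$st closest sample point, counting $y$ itself if it is one, and truncated at $\diam(\Omega)$. Two sample points $x,y$ are joined if $\|x-y\|\le\min\{r(x),r(y)\}$, and only if $\|x-y\|\le\max\{r(x),r(y)\}$. To each edge we attach a path as in (\ref{eq:path}), called its {\em route}.

Let $b=L\eps$, where $L$ is a constant with $\lambda L^d\ge1$, to be fixed in Lemma~\ref{lem:bad}. A {\em cell} is a closed cube of the grid $b\mathbb Z^d$ that meets $\Omega$. Two cells are adjacent if they intersect. For a cell $z$, let
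$$z[t]=\{y\in\Omega:\dist(y,z)\le tb\},$$
and put $a=3+\sqrt d$. For an integer $j\ge1$, let $I_j(z)$ be the event that $z[2aj]$ contains more than $C_1\lambda(jL)^d$ sample points, or contains some $y$ with $r(y)>jb/(2\kappa)$. Let $R_z$ be the least integer $R\ge1$ such that $I_j(z)$ fails for all $j\ge R$.

These definitions also apply to the {\em Poissonized sample}, which has intensity $N\rho$ on $\Omega$. They apply as well to a {\em homogeneous sample}, meaning a Poisson process of intensity $Ns$ on $\bbR^d$ with $\kappa^{-1}\le s\le\kappa$. There $\Omega$ is replaced by $\bbR^d$ and routes are segments.

\begin{lemma}\label{lem:edges}
There are $L_0,C_1,c,C$, depending only on $d$ and $\kappa$, such that for $L\ge L_0$ and for all three kinds of sample,
$$\bbP(I_j(z))\le C\exp(-c\lambda(jL)^d).$$
Every edge whose route meets $z[a]$ has length at most $R_zb/(2\kappa)$ and has both ends in $z[2aR_z]$.
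\end{lemma}

The proofs of this and all subsequent lemmas are deferred to Appendix~\ref{sec:aux}. We take $L_0\ge(\kappa/\omega_d)^{1/d}$. The lemma gives $\bbP(R_z>j)\le Ce^{-cj^d}$ and
\begin{equation}\label{eq:count}
\#\{\text{edges whose route meets } z\}\le C\lambda^2R_z^{2d}.
\end{equation}
Call an edge {\em near} a set $Y$ if the distance from one of its ends to $Y$ is at most $2\kappa$ times its length. The cell $z$ containing that end then has $\dist(z,Y)\le R_zb$. Summing over $z$ and using the tail bound on $R_z$, we find that for a deterministic set $Y$,
\begin{equation}\label{eq:near}
\bbE\,\#\{\text{edges near }Y\}\le C\lambda^2\,n(Y),
\end{equation}
where $n(Y)$ is the number of grid cubes that meet $Y$.

In cases (a)--(c), a labeling of $\cX$ is {\em tidy} if each vertex has the same label as at least half of its neighbors. In case (d), a component of the graph is {\em tiny} if its diameter is less than $b$, and a labeling is tidy if each tiny component carries the label of the closest vertex that lies in a non-tiny component. In cases (a)--(c) no component is called tiny.

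Any labeling $u$ can be made tidy without increasing its cut, while changing at most $\Cut(u)$ labels outside tiny components. In case (d) we just relabel the tiny components. In the other cases we flip offending vertices one at a time, and each flip lowers the cut.

\begin{lemma}\label{lem:local}
There are $a'$, depending only on $d$ and $\kappa$, and events $H(z)$, determined by the points in $z[a']$, with the following properties.
\begin{itemize}
\item[(i)] Let $p_H=\max_z\bbP(H(z)^c)$ for the Poissonized sample. In cases (a)--(c) with $L=L_0$, we have $p_H\le Ce^{-c\lambda}$, where $c,C$ depend only on $d$ and $\kappa$. In case (d), $\lim_{L\to\infty}\limsup_Np_H=0$.
\item[(ii)] Call $z$ {\em good} if $H(z)$ holds and $R_z=1$, and {\em bad} otherwise. If $z$ is good, then $z[1]$ contains a sample point, and every tidy labeling that is not constant on $\cX\cap z[a]$ cuts at least $c\lambda^2$ edges with both ends in $z[a']$.
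\end{itemize}
\end{lemma}

The next lemma says that a large connected set of cells cannot collect many rare events.

\begin{lemma}\label{lem:animals}
Let $t\ge1$ and $0<p\le1$. Let $\xi_z\in\{0,1\}$ be determined by the points in $z[t]$ of a (possibly marked) Poisson process, with $\bbP(\xi_z=1)\le p$. Fix a cell $z_0$ and $m\ge2$. With probability at least $1-e^{-\log^2m}$, every connected set $\Gamma\ni z_0$ of $m$ cells satisfies
$$\sum_{z\in\Gamma}\xi_z\le C_d\,t^d\,(p^{1/d}m+\log^2m),$$
where $C_d$ depends only on $d$. If the process is the Poissonized sample, the same inequality holds for $\cX$ with probability at least $1-C(m+t)^de^{-\log^2m}$.
\end{lemma}

Let $\ell=\lceil\exp((\log N)^{2/3})\rceil$, so that $\ell=N^{o(1)}$ and $\log^2\ell\gg\log N$. A connected set of at least $\ell$ cells is called {\em large}. For fixed $t$, a union bound over $z_0$ and $m\ge\ell$ shows that, with high probability,
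\begin{equation}\label{eq:animals}
\sum_{z\in\Gamma}\xi_z\le\big(C_dt^dp^{1/d}+o(1)\big)|\Gamma|\quad\text{for all large }\Gamma.
\end{equation}

\begin{lemma}\label{lem:bad}
Take $L=L_0$ and $k_0=k_0(d,\kappa)$ large enough in cases (a)--(c), and take $L$ large enough in case (d). For large $N$, the probability that a given cell lies in a connected set of $m$ cells, more than half of them bad, is at most $Ce^{-c\log^2m}$. With high probability, every large $\Gamma$ has at most $|\Gamma|/2$ bad cells and satisfies
\begin{equation}\label{eq:moment}
\sum_{z\in\Gamma}R_z^{4d^2}\le C|\Gamma|.
\end{equation}
The bound (\ref{eq:moment}) also holds with high probability for a homogeneous sample, on the cells that meet $\Omega$, with $C$ independent of $s$.
\end{lemma}

From now on we work on this event. Taking $|\Gamma|=\ell$ in (\ref{eq:moment}) gives $\max_zR_z=N^{o(1)}$. So all edges have length $N^{o(1)}\eps=o(1)$, and each cell meets $N^{o(1)}$ points and routes.

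\begin{lemma}\label{lem:contours}
For every tidy labeling $u$ there are functions $\tilde u,f_1,f_2,\ldots:\Omega\to\{0,1\}$ such that
$$u=\tilde u+\sum_jf_j\pmod2\ \text{ on }\cX,\qquad \Cut(u)=\Cut(\tilde u)+\sum_j\Cut(f_j),$$
and the following hold.
\begin{itemize}
\item[(i)] There is a set of cells $S_*$, all of whose components are large, with $|S_*|\le C\Cut(u)/\lambda^2$, such that $\tilde u$ is locally constant outside the union $\Sigma_*$ of these cells.
\item[(ii)] For each $j$ there is a connected set $S_j$ of fewer than $\ell$ cells such that $f_j$ vanishes outside a set $V_j$ that meets $S_j$ and has diameter at most $C|S_j|b$. If $\Cut(u)=0$, all the cells of $S_j$ are bad.
\end{itemize}
\end{lemma}

We will also use the local limit of the sample. Center it at a point $x\in\Omega$, or at points tending to $x$, and rescale by $1/\eps$. In cases (c) and (d) it converges in total variation, on bounded sets, to a Poisson process of intensity $\lambda\rho(x)$. In cases (a) and (b), by the law of large numbers, its counting measure divided by $\lambda$ converges on bounded sets to $\rho(x)$ times Lebesgue measure. Hence $r/\eps$ converges uniformly on bounded sets to $\varrho(\rho(x))$, where $\varrho(s)=1$ in case (a) and $\varrho(s)=(\omega_ds)^{-1/d}$ in case (b). In these two cases,
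\begin{equation}\label{eq:sigma}
\sigma w=\sigma_0\,\rho^2\varrho(\rho)^{d+1}.
\end{equation}
In all cases, Lemma~\ref{lem:edges} shows that the edges touching a bounded set are determined by the points in a larger bounded set, up to an event of arbitrarily small probability. By (\ref{eq:count}), their number divided by $\lambda^2$ has bounded moments of every order.

\subsection{Proof of (A1)}

Let $g(x)=1$ or $g(x)=\deg(x)/\lambda$, according to the choice of $\hat\mu$, and let $\mu_N=N^{-1}\sum_{x\in\cX}g(x)\delta_x$. Then $\mu_N(z)\le C\eps^dR_z^{2d}$. By H\"older's inequality and (\ref{eq:moment}) applied to the set of all cells, every set $Z$ of cells satisfies
\begin{equation}\label{eq:holder}
\mu_N\Big(\bigcup_{z\in Z}z\Big)\le C(\eps^d|Z|)^{1-1/(2d)}.
\end{equation}

Call a component of the graph {\em enclosed} if it lies in a set of diameter at most $Cmb$ that meets a connected set of $m<\ell$ bad cells, with $C$ as in Lemma~\ref{lem:contours}(ii). We claim that at most one component is neither tiny nor enclosed.

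Take two non-tiny components. Label the first $1$ and all other vertices $0$, and make this labeling tidy, which affects neither of the two. Its cut is zero. In Lemma~\ref{lem:contours}, $S_*$ is therefore empty, $\tilde u$ is constant, and each $f_j$ is constant on every component. Some $f_j$ must take different values on our two components. One of them then lies in $V_j$ and is enclosed, which proves the claim.

For $t\ge L$, let $\mu_N^t$ be the restriction of $\mu_N$ to the components of diameter at least $t\eps$. The local limits at two distinct points are independent. Computing the first two moments, as in~\cite{PY}, gives $\mu_N^t\to\psi_t\rho\,dx$ weakly in probability, where $\psi_t$ is as follows.

In cases (a) and (b), $\psi_t=\psi$ does not depend on $t$. It equals $1$, except with degree weights in case (a), where it equals $\omega_d\rho$. In cases (c) and (d),
$$\psi_t(x)=\bbE\big[g(0)\,\one\{\text{the component of $0$ has diameter at least $t$}\}\big],$$
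computed for a Poisson process of intensity $\lambda\rho(x)$ with a point added at the origin. As $t\to\infty$, this decreases to a limit $\psi$. The limit does not depend on $x$, by dilation invariance in case (c) and because $\rho$ is constant in case (d).

The constant $\psi$ is positive because the graph percolates. In case (d) this is the assumption. In case (c), the proof of Lemma~\ref{lem:local} shows that on $H(z)$ the set $z[1]$ is occupied and all points of $z[2a]$ lie in one component. For large $k_0$, the cells of $\bbR^d$ on which $H(z)$ holds percolate, since they form a finite-range field with marginals close to one~\cite{LSS}. In every case, $\psi\rho\,dx$ is a positive multiple of $\mu$.

A cell that meets an enclosed component of diameter at least $t\eps$ lies within distance $Cmb$ of a connected set of $m\ge ct$ bad cells. By Lemma~\ref{lem:bad}, this has probability at most
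$$\pi_t=C\sum_{m\ge ct}m^de^{-c\log^2m}.$$
By the Cauchy--Schwarz inequality, the enclosed components have expected $\mu_N^t$-mass at most $C\pi_t^{1/2}$, which tends to zero as $t\to\infty$. So with high probability there is a component that is neither tiny nor enclosed, and the restriction of $\mu_N$ to it converges to $\psi\rho\,dx$. Taking $g=1$ shows that it contains a positive fraction of the points. Every other component has $N^{o(1)}$ points, so this one is $\cC$. This proves (A1), and also shows that $\hat\mu\le C\mu_N$. \qed

\subsection{Proof of (A2)}
\label{proof:A2}

Given $A\subset\cC$, make $\one_A$ tidy and apply Lemma~\ref{lem:contours}. Then
\begin{equation}\label{eq:clean}
\Cut(\tilde u)\le\Cut(A),\qquad |S_*|\le C\eps^{1-d}\hat P(A).
\end{equation}
At most $\Cut(A)$ of the $f_j$ cut an edge. Each of the others is constant on $\cC$, and so vanishes there, because $\cC$ has too many points to fit in $V_j$. Each $V_j$ has $\mu_N$-mass $N^{-1+o(1)}$. Since $\Cut(A)/N=\lambda\eps\hat P(A)$ and $\lambda\eps=N^{-1/d+o(1)}$, we obtain
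\begin{equation}\label{eq:changed}
\hat\mu(\tilde u\ne\one_A)\le N^{-1+o(1)}\Cut(A)=o(1)\hat P(A).
\end{equation}

Let $F_i=\{\tilde u=i\}\setminus\Sigma_*$ for $i=0,1$. The boundary of $F_i$ in $\Omega$ lies in the faces of the cells of $S_*$, so
\begin{equation}\label{eq:per}
P(F_i;\Omega)\le2d\,b^{d-1}|S_*|\le C\hat P(A).
\end{equation}
By the relative isoperimetric inequality in $\Omega$, one value of $i$ has $\vol(F_i)\le Cb^d|S_*|^{d/(d-1)}$.

Suppose that $\tilde u(y)=i$ at a point $y$ farther than $\kappa b$ from $\Sigma_*$. By (\ref{eq:path}), $B(y,b)\cap\Omega\subset F_i$, and by (\ref{eq:vol}) this set has volume at least $b^d/\kappa$. Hence the number of cells on which $\tilde u$ takes the value $i$ is at most
$$C|S_*|+Cb^{-d}\vol(F_i)\le C|S_*|^{d/(d-1)}\le C\eps^{-d}\hat P(A)^{d/(d-1)}.$$
Now (\ref{eq:holder}) gives $\hat\mu(\tilde u=i)\le C\hat P(A)^{1+\gamma}$, and (\ref{eq:changed}) completes the proof. \qed

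\subsection{Proof of (A4)}

Below, a cube $Q$ is closed and arbitrarily oriented, with center $x_Q$ and side $l_Q$. It comes with a half-space $H_Q$ whose boundary, the {\em midplane}, passes through $x_Q$ and is parallel to a face. Let $M(Q)$ be the least number of cut edges having an end in $Q$, over labelings that equal $\one_{H_Q}$ outside $Q$.

Optimal labelings can be glued. Take cubes $Q_i$ with disjoint interiors, and a labeling $u_0$ that agrees with $\one_{H_{Q_i}}$ at both ends of every edge having an end in $Q_i$. Let $u_i$ be optimal for $Q_i$, and let $u$ equal $u_i$ in $Q_i$ and $u_0$ elsewhere. Then:
\begin{equation}\label{eq:glue}
\parbox{0.8\textwidth}{\it every edge cut by $u$ is counted in some $M(Q_i)$, or else is cut by $u_0$ and does not have both ends in one cube.}
\end{equation}
This is clear unless the edge joins $x\in Q_i$ to $y\in Q_j$ with $i\ne j$. In that case it follows from
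$$|u_i(x)-u_j(y)|\le|u_i(x)-u_0(y)|+|u_0(y)-u_0(x)|+|u_0(x)-u_j(y)|.$$

\begin{lemma}\label{lem:tension}
In cases (c) and (d) there is a constant $\sigma\ge0$ such that, for a homogeneous sample with $s=\rho(x)$ and any cube $Q$ of side $T\eps$,
$$\frac{M(Q)}{\lambda^2T^{d-1}}\to\sigma w(x)\quad\text{in $L^1$ as $T\to\infty$},$$
uniformly in $x\in\overline\Omega$. In case (c), $\sigma$ depends only on $k$, $d$ and the version of the graph.
\end{lemma}

Return to the sample $\cX$, and fix $\eta>0$. In all four cases,
\begin{equation}\label{eq:cube-up}
\lim_{T\to\infty}\limsup_N\ \sup_Q\ \bbE\Big(\frac{M(Q)}{\lambda^2T^{d-1}}-\sigma w(x_Q)\Big)_+=0,
\end{equation}
where $Q$ ranges over the cubes of side $T\eps$ at distance at least $\eta$ from $\bbR^d\setminus\Omega$. To see this, pass to a subsequence along which the centers and orientations converge, and take the local limit, using the moment bounds. In cases (c) and (d), apply Lemma~\ref{lem:tension}. In cases (a) and (b), use the labeling $\one_{H_Q}$. By (\ref{eq:sigma}), its cost divided by $\lambda^2$ tends to $\sigma w(x)T^{d-1}+O(T^{d-2})$.

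We next use the density of polyhedral partitions~\cite[Lem.~3.1]{Baldo}. Every partition of $\Omega$ into $K$ sets of finite perimeter is an $L^1$ limit of polyhedral partitions whose interfaces meet $\partial\Omega$ in $\cH^{d-1}$-null sets, with convergence of the total perimeter in $\Omega$. By lower semicontinuity, the perimeter of each part converges. Its perimeter measure then converges against bounded continuous functions, so $P_w$ converges too. It is therefore enough to prove $\limsup\hat h\le\sigma\Phi(E_1,\dots,E_K)$ for such a polyhedral partition.

Its interfaces lie in finitely many hyperplanes. Tile each hyperplane by cubes of side $T\eps$ that have it as their midplane. Keep the cubes that separate two different parts and are at distance at least $\eta$ from $\bbR^d\setminus\Omega$ and from the other hyperplanes. In each of them, divide the points between the two parts according to an optimal labeling. Elsewhere, assign the points of $E_i$ to part $i$. Restricting to $\cC$ gives a partition $A_1,\dots,A_K$, and $\hat\mu(A_i)\to\mu(E_i)$ by (A1).

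Let $Y$ be the portion of the interfaces in $\overline\Omega$ that is not covered by the interiors of the cubes. It consists of the rims of the tiles, and of points within $2\eta$ of $\partial\Omega$ or of two hyperplanes. Hence
$$\limsup_N\eps^{d-1}n(Y)\le C/T+\alpha(\eta),\qquad\text{where }\alpha(\eta)\to0\text{ as }\eta\to0.$$
All edges are shorter than $\eta$, so (\ref{eq:glue}) applies with $u_0=\one_{E_i}$ and the cubes on $\partial E_i$. The route of an edge of the second kind in (\ref{eq:glue}) crosses $\partial E_i$ either in $Y$, or inside a cube that the route also leaves. In both situations the edge is near $Y$. Consequently,
$$\Cut(A_i)\le\sum_{Q\text{ on }\partial E_i}M(Q)+\#\{\text{edges near }Y\}.$$
By (\ref{eq:near}) and (\ref{eq:cube-up}), $\hat P(A_i)\le\sigma P_w(E_i)+\Delta$, where $\Delta\ge0$ and $\limsup_N\bbE\Delta$ can be made arbitrarily small by the choice of $\eta$ and $T$. By Markov's inequality, $(\hat h-\sigma\Phi(E_1,\dots,E_K))_+\to0$ in probability. \qed

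\subsection{Proof of (A3)}

Define $\tilde u$, $S_*$ and $F_1$ as in Section~\ref{proof:A2}, so that $|S_*|=O(\eps^{1-d})$. By (\ref{eq:per}) and compactness in $BV(\Omega)$, along a subsequence $F_1$ converges in $L^1$ to a set $E$ of finite perimeter.

Let $E'$ be polyhedral. Only $O(\eps^{1-d})$ cells meet $\partial\Omega\cup\partial E'\cup\Sigma_*$. Any other cell on which $\tilde u\not\equiv\one_{E'}$ is contained in $F_1\triangle E'$. Thus, if $U$ is $\Omega$ or a fixed cube in $\Omega$,
\begin{equation}\label{eq:wrong}
b^d\,\#\{\text{cells meeting $U$ on which }\tilde u\not\equiv\one_{E'}\}\le\vol((E\triangle E')\cap U)+o(1).
\end{equation}
By (\ref{eq:holder}) and (\ref{eq:changed}), $\limsup\hat\mu(A\triangle E')$ is arbitrarily small when $E'$ is close enough to $E$. Since $\hat\mu|_{E'}\to\mu|_{E'}$ by (A1), we get $\hat\mu|_A\to\mu|_E$.

For the lower bound, fix a countable dense family $\cQ$ of cubes contained in $\Omega$. The events used below are indexed by $\cQ$ and by rational parameters, and do not depend on $A$ or $E$.

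\begin{lemma}\label{lem:cover}
For any $\theta,\delta>0$ there are finitely many disjoint cubes $Q\in\cQ$ such that
$$\max_Q|\rho-\rho(x_Q)|<\delta,\qquad \vol((E\triangle H_Q)\cap Q)<\theta\, l_Q^d,$$
and both $\sum_Qw(x_Q)l_Q^{d-1}$ and $\sum_Qw(x_Q)P(E;{\rm int}\,Q)$ are within $\theta$ of $P_w(E)$.
\end{lemma}

Take such a family, with $\theta$ and $\delta$ small. For one of its cubes, let $s=\rho(x_Q)$, and let $\Cut(\tilde u;Q)$ count the cut edges with both ends in $Q$. By (\ref{eq:clean}), $\sum_Q\Cut(\tilde u;Q)\le\Cut(A)$.

\subsubsection{The case of growing degree}

Consider cases (a) and (b). Divide space into boxes of side $\delta\eps$, and let $\beta=1-2\kappa\delta$. Call a cell $z$ that meets $Q$ {\em regular} if every box contained in $z[1]$ has at least $\beta sN(\delta\eps)^d$ points, and $r\ge\beta\varrho(s)\eps$ on $z[1]$. This event is determined by the points in $z[2]$. For the Poissonized sample its probability tends to one, uniformly in $z$. By (\ref{eq:animals}), $S_*$ contains $o(\eps^{1-d})$ irregular cells.

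On each box in $Q$, let $\phi$ be the average of $\tilde u$ over the sample points, or the value of $\tilde u$ at the center if the box is empty. Then $\phi=\one_{F_1}$ on the boxes that miss $\Sigma_*$. So $\phi\to\one_E$ in $L^1_{\rm loc}({\rm int}\,Q)$.

Let $U$ be open with closure in ${\rm int}\,Q$, and let $\varrho'=\beta\varrho(s)-2\sqrt d\,\delta$. Suppose that $y\in U$, $\|y-y'\|\le\varrho'\eps$ and $\phi(y)\ne\phi(y')$. The convex hull of the boxes of $y$ and $y'$ has diameter at most $\beta\varrho(s)\eps\le b$. Since $\tilde u$ is not constant on it, it meets some $z\in S_*$, and so lies in $z[1]$. If $z$ is regular, the two boxes are completely joined. The proportion of cut edges between them is
$$\phi(y)(1-\phi(y'))+\phi(y')(1-\phi(y))\ge|\phi(y)-\phi(y')|.$$
The pairs $(y,y')$ attached to a given irregular cell have measure at most $C\eps^{2d}$. Summing over pairs of boxes, we get
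$$\frac{\Cut(\tilde u;Q)}{N^2\eps^{d+1}}\ge\frac{\beta^2s^2}{2}\int_{\|v\|\le\varrho'}\int_U\frac{|\phi(y+\eps v)-\phi(y)|}{\eps}\,dy\,dv-o(1).$$

The difference quotients converge in the sense of distributions to $v\cdot\nabla\one_E$. The lower limit of the inner integral is thus at least $\int_{\partial^*E\cap U}|v\cdot\nu_E|\,d\cH^{d-1}$, where $\nu_E$ is the unit normal. By Fatou's lemma, the lower limit of the left side is at least $\beta^2s^2\sigma_0(\varrho')^{d+1}P(E;U)$. Let $U$ increase to ${\rm int}\,Q$, sum over $Q$, and let $\theta,\delta\to0$. In view of (\ref{eq:sigma}), this gives $\liminf\hat P(A)\ge\sigma P_w(E)$.

\subsubsection{The case of fixed degree}

Consider cases (c) and (d). Here the constants do not depend on $Q$, $\theta$ or $\delta$. We compare $\cX$ with the homogeneous sample
$$\cX'=\{x:(x,\tau)\in\Pi,\ \tau\le Ns\},$$
and mark quantities computed from $\cX'$ with a prime. Since $\tilde u$ is defined on all of $\Omega$, it labels $\cX'\cap Q$ as well.

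\medskip\noindent{\bf Changing the sample.}
Fix an integer $J\ge1$. Call $z$ {\em defective} if $\Pi$ has a point $(x,\tau)$ with $x\in z[3aJ]$ and $|\tau-N\rho(x)|\le\delta N$. This has probability at most $CJ^d\delta$. For large $N$, if $z$ meets $Q$ and is not defective, the two samples agree on $z[3aJ]$. If also $R'_z\le J$, then by Lemma~\ref{lem:edges} every edge of $\cX'$ that meets $z$ has $r=r'$ at both ends, and so is an edge of $\cX$.

An edge of $\cX'$ that lies in $Q$ and is cut by $\tilde u$ must meet a cell of $S_*$. So by (\ref{eq:count}),
$$\Cut'(\tilde u;Q)\le\Cut(\tilde u;Q)+C\sum_{z\in S_*,\ z\cap Q\ne\emptyset}\Big(J^{2d}\one\{z\text{ is defective}\}+\frac{(R_z')^{2d+1}}{J}\Big).$$
Each cell in this sum belongs to a connected subset of $S_*$ with exactly $\ell$ cells. Let $S_Q$ be the union of one such subset for each cell. The components of $S_Q$ are large, so (\ref{eq:animals}) and (\ref{eq:moment}) bound the last term by $C(J^{3d+1}\delta^{1/d}+1/J+o(1))|S_Q|$. Given $\theta$, we choose $J$ and then $\delta$, before applying Lemma~\ref{lem:cover}, so that
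\begin{equation}\label{eq:swap}
\Cut'(\tilde u;Q)\le\Cut(\tilde u;Q)+\theta|S_Q|.
\end{equation}
Since $\ell b\to0$, the sets $S_Q$ of different cubes are eventually disjoint.

\medskip\noindent{\bf Changing the boundary values.}
Let $\eta=\theta^{1/4}$, and let $Q^t$ be the cube concentric with $Q$ of side $tl_Q$. For $t\in[1-2\eta,1-\eta]$, label $\cX'$ by $\tilde u$ in $Q^t$ and by $\one_{H_Q}$ elsewhere. This labeling competes in the definition of $M'(Q)$. All edges with an end in $Q$ have length $o(1)$. So a cut edge with an end in $Q$ that is not counted in $\Cut'(\tilde u;Q)$ is of one of two kinds.

The first kind has both ends outside $Q^t$, and crosses the midplane in $Q^{1+\eta}\setminus Q^{1-3\eta}$. The cells meeting this part of the midplane form one or two large sets. By (\ref{eq:count}) and (\ref{eq:moment}), there are at most $C\eta(l_Q/\eps)^{d-1}$ such edges.

The second kind has exactly one end in $Q^t$, and its other end $y\in Q$ has $\tilde u(y)\ne\one_{H_Q}(y)$. Let $Z$ be the set of cells containing such points $y$. By (\ref{eq:wrong}), $|Z|\le C\theta(l_Q/\eps)^d$. A given edge with an end in $z$ has exactly one end in $Q^t$ for a set of $t$ of measure at most $CR_z'\eps/l_Q$. Averaged over $t$, the number of edges of the second kind is therefore at most
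$$\frac{C\eps}{\eta\, l_Q}\sum_{z\in Z}(R'_z)^{2d+1}\le\frac{C\eps}{\eta\, l_Q}\,\sqrt\theta\,(l_Q/\eps)^d=C\eta(l_Q/\eps)^{d-1}.$$
Here we used the Cauchy--Schwarz inequality and (\ref{eq:moment}) on the cells meeting $Q$.

Choosing the best $t$ and using (\ref{eq:swap}), we arrive at
$$M'(Q)\le\Cut(\tilde u;Q)+\theta|S_Q|+C\theta^{1/4}(l_Q/\eps)^{d-1}.$$
By Lemma~\ref{lem:tension} with $T=l_Q/\eps$, we have $\eps^{d-1}M'(Q)/\lambda^2\to\sigma w(x_Q)l_Q^{d-1}$. Sum over $Q$ and use $\sum_Q|S_Q|\le|S_*|=O(\eps^{1-d})$. This gives
$$\liminf\hat P(A)\ge\sum_Q\big(\sigma w(x_Q)-C\theta^{1/4}\big)l_Q^{d-1}-C\theta.$$
Since $w$ is bounded away from zero, Lemma~\ref{lem:cover} shows that the right side tends to $\sigma P_w(E)$ as $\theta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}
\label{proof:sub}

Along a subsequence, with high probability, $\cX\cap B$ is contained in a Poisson process of intensity $s\eps^{-d}$ for a fixed $s<\lambda_c$. Below $\lambda_c$, the number of vertices in the component of a given point has an exponential tail~\cite[Sec.~10.1]{Penrose}. By a union bound, every path of the graph inside $B$ has diameter $O(\eps\log(1/\eps))=o(1)$ with high probability. Hence $\cC$ either misses the concentric ball of half the radius or has diameter $o(1)$. Either way $d_{\rm BL}(\hat\mu,\mu)$ stays bounded away from zero, and it is a lower bound on the error of every partition. \qed

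\appendix

\section{Proofs of Auxiliary Results}
\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:edges}}

The mean number of points in $z[2aj]$ is at most $C\lambda(jL)^d$. For $C_1$ large, Chernoff's bound handles the first clause of $I_j(z)$.

Let $t=jb/(2\kappa)$. The second clause is void for the $\eps$-graph once $L\ge2\kappa$, and for the $k$-NN graph if $t\ge\diam(\Omega)$. Otherwise, cover $z[2aj]$ by $C$ balls of radius $t/2$ centered in it. If $r(y)>t$, the ball that contains $y$ has at most $k=\lambda$ points. By (\ref{eq:vol}), its mean count is at least $c\lambda(jL)^d$, which exceeds $2\lambda$ when $L_0$ is large. Chernoff's bound applies again.

Now take an edge of length $e$ whose route meets $z[a]$, and an end $x$ with $r(x)\ge e$. If $e>R_zb/(2\kappa)$, there is $j\ge R_z$ with $jb<2\kappa e\le(j+1)b$. The route then has length at most $jb$, so $x\in z[2aj]$ and $I_j(z)$ holds, a contradiction. So $e\le R_zb/(2\kappa)$, and both ends lie in $z[a+R_z/2]\subset z[2aR_z]$. \qed

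\subsection{Proof of Lemma~\ref{lem:local}}

Let $a''=20\kappa\sqrt d\,a$ and $a'=a''+2$.

\medskip\noindent{\bf Cases (a)--(c).}
Fix $\delta_0\le1/3$ with $\kappa\omega_d(4\delta_0)^d\le1/2$. Let $H(z)$ be the event that, for all $y\in z[a'']$, the ball $B(y,\delta_0\eps)$ has at least $c_0\lambda$ points and $r(y)\ge3\delta_0\eps$. Cover $z[a'']$ by $C$ balls of radius $\delta_0\eps/2$ centered in it. For small $c_0$, Chernoff's bound shows that, with probability at least $1-Ce^{-c\lambda}$, each of them has at least $c_0\lambda$ points and each concentric ball of radius $4\delta_0\eps$ has at most $\lambda$ points. This implies $H(z)$ and proves (i).

On $H(z)$, the set $z[1]$ is occupied. By (\ref{eq:path}), any two points of $z[2a]$ are the centers of the first and last balls in a chain of balls of radius $\delta_0\eps$, whose consecutive centers lie in $z[a''-1]$ and are within $\delta_0\eps$ of each other. The sample points in two consecutive balls form a clique. In particular, all sample points in $z[2a]$ lie in one component.

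Now let $z$ be good, and let $u$ be tidy and take both values in $z[a]$. A vertex of $z[a]$ has at least $c_0\lambda-1$ neighbors, and they all lie in $z[2a]$ because $R_z=1$. By tidiness, each label is carried by at least $c_0\lambda/2$ points of $z[2a]$. So for each label, some ball of radius $\delta_0\eps$ centered in $z[2a]$ is {\em rich} in it, meaning that it has at least $c_1\lambda$ points with that label, for a constant $c_1\le c_0/2$.

Join these two balls by a chain. Every ball in the chain is rich in at least one label. Hence there are two balls, equal or consecutive, of which one is rich in $0$ and the other in $1$. They contain at least $(c_1\lambda)^2$ cut edges.

\medskip\noindent{\bf Case (d).}
Call a vertex {\em stable} if its component is not tiny. This is determined by the points within distance $b+\eps$ of it. Let $H(z)$ be the event that $z[1]$ contains a stable vertex, and that any two stable vertices in $z[4a]$ are joined by a path of the graph inside $z[a'']$.

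Suppose that $H(z)$ holds and that a tidy $u$ cuts no edge in $z[a']$. Then all stable vertices in $z[4a]$ have the same label. A tiny component that meets $z[a]$ has a stable vertex within distance $2ab$, so its closest stable vertex lies in $z[4a]$. Thus $u$ is constant on $\cX\cap z[a]$. As $\lambda$ is fixed, this proves (ii).

For (i) we use a theorem of Penrose and Pisztora~\cite{PP}; see also~\cite[Prop.~10.13]{Penrose}. At a fixed intensity above $\lambda_c$, and for any $\alpha\in(0,1)$, the unit-radius graph on the Poisson points of a cube of side $l$ has exactly one component of diameter at least $\alpha l$, with probability tending to one as $l\to\infty$.

Rescale so that $\eps=1$, and fix $L$. Since $\partial\Omega$ is $C^1$, within distance $a'L$ of $z$ the domain differs from some half-space by a set of volume $o(1)$, uniformly in $z$. So we may replace the domain by that half-space. Inside it, choose a cube $W$ of side $10aL$ that contains $z[4a+2]$, and a cube $W'\subset z[1]$ of side $L/(2\sqrt d)$.

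With probability tending to one as $L\to\infty$, three things happen. The graph on $W'$ has a component of diameter at least $L/(4\sqrt d)$. The graph on $W$ has only one component of that diameter or more. And that component has diameter at least $L$. Every stable vertex in $z[4a]$ belongs to a connected subgraph of $W$ of diameter at least $L$, hence to this component. Since $W\subset z[a'']$, the event $H(z)$ holds. \qed

\subsection{Proof of Lemma~\ref{lem:animals}}

Let $l=\lfloor p^{-1/d}\rfloor$ and $n=\lfloor2m/l\rfloor$, and group the grid cubes into blocks with $l$ cubes per side. The set $\Gamma$ is covered by a walk of $2m$ steps from $z_0$. Record the block of the walk at times $0,l,\dots,nl$. Consecutive records are equal or adjacent, and $\Gamma$ lies in the set $W$ of cells in the recorded blocks and their neighbors. There are at most $3^{dn}$ possible sets $W$, and each has $p|W|\le3^d(n+1)$.

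Split the cells into $q=\lceil2t+2\rceil^d$ classes, within each of which the sets $z[t]$ are disjoint and the $\xi_z$ are independent. By H\"older's inequality,
$$\bbE\exp\Big(q^{-1}\sum_{z\in W}\xi_z\Big)\le\exp(2p|W|).$$
By Markov's inequality and a union bound, with probability at least $1-e^{-\log^2m}$ we have $\sum_W\xi_z\le q(C(n+1)+\log^2m)$ for all $W$. Since $n\le4p^{1/d}m$, this is the first claim.

The sample $\cX$ is distributed as the Poissonized sample conditioned on having $N$ points, an event of probability at least $c/\sqrt N$. Conditioning thus multiplies probabilities by at most $C\sqrt N$. For an event determined by a region of $\rho$-mass at most $1/2$, the factor is at most $C$, because the number of points outside the region takes any given value with probability at most $C/\sqrt N$. Our event is determined by a region of diameter $C(m+t)b$. If its mass exceeds $1/2$, then $(m+t)^d\ge cb^{-d}\ge c\sqrt N$. In both situations the factor is at most $C(m+t)^d$. \qed

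\subsection{Proof of Lemma~\ref{lem:bad}}

Fix $z_0$ and $m$. By Lemma~\ref{lem:edges} and $d\ge2$, outside an event of probability $Ce^{-c\log^2m}$, no $I_j(z)$ occurs with $j>\log m$ and $z$ within $m$ steps of $z_0$. Apply Lemma~\ref{lem:animals} to the events $H(z)^c$, and to the events $I_j(z)$ for each $j\le\log m$, with $t=3aj$. Outside an event of probability $Ce^{-c\log^2m}$, the number of bad cells in any connected $\Gamma\ni z_0$ of size $m$ is then at most
$$C'\Big(p_H^{1/d}+\sum_{j\ge1}j^de^{-c'\lambda(jL)^d}\Big)m+C\log^{d+3}m,$$
where $c',C'$ depend only on $d$ and $\kappa$. By Lemma~\ref{lem:local}(i), we can choose $k_0$, or $L$ in case (d), so that the coefficient of $m$ is at most $1/4$ for large $N$. This proves the first claim for large $m$. Bounded values of $m$ are absorbed in the constant.

On the same event, the inequality $R_z^{4d^2}\le1+\sum_j(j+1)^{4d^2}\one_{I_j(z)}$ gives (\ref{eq:moment}). This step does not involve $H(z)$, so it applies to homogeneous samples too. We finish with a union bound over the $O(N)$ cells $z_0$ and over $m\ge\ell$. \qed

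\subsection{Proof of Lemma~\ref{lem:contours}}

Extend $u$ to $\Omega$ by giving each point the label of a closest sample point. Let $S$ consist of the bad cells, together with the good cells $z$ for which $u$ is not constant on $\cX\cap z[a]$. Let $S_j$ be the components of $S$, let $\Sigma_j$ be the part of $\Omega$ covered by $S_j$, and let $\Sigma=\bigcup_j\Sigma_j$. The sets $\Sigma_j$ are closed in $\Omega$ and at distance at least $b$ from each other.

If $z\notin S$, then $z[1]$ is occupied, so the closest sample point to any $y\in z[1]$ lies in $z[a]$. Hence $u$ is locally constant on $\Omega\setminus\Sigma$.

Let $S_*$ be the union of the large components. At least half of its cells are good. By Lemma~\ref{lem:local}(ii), each of these accounts for $c\lambda^2$ cut edges, and no edge is counted more than $C$ times. So $|S_*|\le C\Cut(u)/\lambda^2$.

Next, let $S_j$ be a component that is not large. Its diameter is at most $\sqrt d\,|S_j|b=o(1)$. The domain is covered by finitely many bi-Lipschitz charts, each an open cube or an open half-cube with its base on $\partial\Omega$. For large $N$, the set $\Sigma_j$ lies in one such chart $U$, at a distance bounded below from $\Omega\setminus U$. In the coordinates of the chart, enclose $\Sigma_j$ in a closed cube of side $C|S_j|b$, and let $V_j$ be the part of this cube in $U$. Then $U$ is contractible, $V_j$ is closed in $\Omega$, and $U\setminus V_j$ is connected because $d\ge2$.

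The open sets $U_1=U\setminus\Sigma_j$ and $U_2=U\setminus\bigcup_{i\ne j}\Sigma_i$ cover $U$, and $u$ is locally constant on $U_1\cap U_2$. With coefficients modulo $2$, the Mayer--Vietoris sequence
$$H^0(U_1)\oplus H^0(U_2)\to H^0(U_1\cap U_2)\to H^1(U)=0$$
is exact. So $u=g_1+g_2$ on $U_1\cap U_2$, with $g_i$ locally constant on $U_i$. After adding a constant to both, $g_1=0$ on the connected set $U\setminus V_j$. Define
$$f_j=g_1\ \text{ on }U_1,\qquad f_j=u+g_2\ \text{ on }U_2,\qquad f_j=0\ \text{ on }\Omega\setminus V_j.$$
These formulas agree where they overlap. The function $f_j$ is locally constant off $\Sigma_j$, and $u+f_j$ is locally constant off $\Sigma\setminus\Sigma_j$. Therefore $\tilde u=u+\sum_jf_j$, with the sum over the components that are not large, is locally constant off $\Sigma_*$.

It remains to count cut edges. Every route meets at most one of the sets $\Sigma_j$. This is clear if its length is at most $b/2$. If it is longer, Lemma~\ref{lem:edges} shows that all the cells it meets have $R_z>1$, so they form a connected set of bad cells. There are then three possibilities for an edge.
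\begin{itemize}
\item Its route misses $\Sigma$, and none of the functions cuts it.
\item Its route meets a large component. Then no $f_j$ cuts it, and $\tilde u$ cuts it exactly when $u$ does.
\item Its route meets a component $S_j$ that is not large. Then $f_j$ cuts it exactly when $u$ does, and neither $\tilde u$ nor any other $f_i$ cuts it.
\end{itemize}
This gives the identity for $\Cut(u)$. Finally, if $\Cut(u)=0$, then $S$ contains no good cell by Lemma~\ref{lem:local}(ii). \qed

\subsection{Proof of Lemma~\ref{lem:tension}}

Rescale so that $\eps=1$, and fix $s$. The law of $X_T=M(Q)/T^{d-1}$ does not depend on the position or orientation of $Q$. Using the labeling $\one_{H_Q}$ and (\ref{eq:near}), we see that $\bbE X_T\le C$ for $T\ge1$. Let $\chi=\liminf_{T\to\infty}\bbE X_T$.

Inside a cube $Q'$ of side $T'>T$, place an array of $\lfloor T'/T\rfloor^{d-1}$ cubes $Q_i$ of side $T$ with the same half-space. Let $Y$ be the part of the midplane in $Q'$ that is not covered by their interiors. Then
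$$n(Y)\le C(T')^{d-1}(1/T+T/T').$$
An edge that has an end in $Q'$, crosses the midplane, and does not lie in a single $Q_i$ is near $Y$. So (\ref{eq:glue}) gives
$$M(Q')\le\sum_iM(Q_i)+\#\{\text{edges near }Y\}.$$
By the mean ergodic theorem for translations of the Poisson process, $(T')^{1-d}\sum_iM(Q_i)\to\bbE X_T$ in $L^1$ as $T'\to\infty$. Together with (\ref{eq:near}), this yields
$$\limsup_{T'\to\infty}\bbE(X_{T'}-\chi)_+\le|\bbE X_T-\chi|+C/T.$$
The right side can be made arbitrarily small. Since $\bbE|X_{T'}-\chi|=2\bbE(X_{T'}-\chi)_+-(\bbE X_{T'}-\chi)$, it follows that $X_{T'}\to\chi$ in $L^1$.

In case (d) there is only one value of $s$, and we set $\sigma=\chi/(\lambda^2s^2)$. In case (c), dilations preserve the graph. So $M(Q)$ at intensity $\lambda s$ and side $T$ has the same law as at intensity $\lambda$ and side $s^{1/d}T$. Hence $\chi=\lambda^2\sigma s^{1-1/d}$ for a constant $\sigma$, and the convergence is uniform over $\kappa^{-1}\le s\le\kappa$. \qed

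\subsection{Proof of Lemma~\ref{lem:cover}}

Let $x\in\partial^*E\cap\Omega$, and consider cubes centered at $x$ whose half-space has outer normal $\nu_E(x)$. By De Giorgi's blow-up theorem~\cite[Th.~15.5]{Maggi}, as $l_Q\to0$,
$$\vol((E\triangle H_Q)\cap Q)=o(l_Q^d),\qquad P(E;Q)=(1+o(1))\,l_Q^{d-1}.$$
Also, $P(E;\partial Q)=0$ for all but countably many side lengths. Keep the cubes with this property that lie in $\Omega$ and are so small that the two error terms, and the oscillations of $\rho$ and $w$, are below a prescribed tolerance.

Any disjoint family of these cubes has $\sum_Ql_Q^{d-1}\le2P(E;\Omega)<\infty$. The Vitali theorem for Hausdorff measures~\cite[Th.~1.10]{Falconer} therefore gives a disjoint sequence of them that covers $\cH^{d-1}$-almost all of $\partial^*E\cap\Omega$. If the tolerance is small, a long enough initial segment satisfies all the required inequalities strictly. Disjointness and the inequalities persist under small perturbations of the cubes, so the cubes may be taken in $\cQ$. \qed

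\begin{thebibliography}{99}\small

\bibitem{ACR} R.~Alicandro, M.~Cicalese, and M.~Ruf. Domain formation in magnetic polymer composites: an approach via stochastic homogenization. {\em Arch. Ration. Mech. Anal.}, 218, 2015.

\bibitem{AC} E.~Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. {\em IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{APP} E.~Arias-Castro, B.~Pelletier, and P.~Pudlo. The normalized graph cut and Cheeger constant: from discrete to continuous. {\em Adv. Appl. Probab.}, 44, 2012.

\bibitem{AV} S.~Armstrong and R.~Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv preprint, 2023.

\bibitem{Baldo} S.~Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn--Hilliard fluids. {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7, 1990.

\bibitem{BLPR} M.~Biskup, O.~Louidor, E.~B. Procaccia, and R.~Rosenthal. Isoperimetry in two-dimensional percolation. {\em Comm. Pure Appl. Math.}, 68, 2015.

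\bibitem{BP} A.~Braides and A.~Piatnitski. Homogenization of ferromagnetic energies on Poisson random sets in the plane. {\em Arch. Ration. Mech. Anal.}, 243, 2022.

\bibitem{CT} R.~Cerf and M.~Th\'eret. Law of large numbers for the maximal flow through a domain of $\bbR^d$ in first passage percolation. {\em Trans. Amer. Math. Soc.}, 363, 2011.

\bibitem{CGGK} J.~T. Cox, A.~Gandolfi, P.~S. Griffin, and H.~Kesten. Greedy lattice animals I: upper bounds. {\em Ann. Appl. Probab.}, 3, 1993.

\bibitem{Falconer} K.~J. Falconer. {\em The Geometry of Fractal Sets}. Cambridge University Press, 1985.

\bibitem{GT} N.~Garc\'ia Trillos. Variational limits of $k$-NN graph-based functionals on data clouds. {\em SIAM J. Math. Data Sci.}, 1, 2019.

\bibitem{GMT} N.~Garc\'ia Trillos, R.~Murray, and M.~Thorpe. From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds. {\em Arch. Ration. Mech. Anal.}, 244, 2022.

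\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v cev. Continuum limit of total variation on point clouds. {\em Arch. Ration. Mech. Anal.}, 220, 2016.

\bibitem{GSBLB} N.~Garc\'ia Trillos, D.~Slep\v cev, J.~von Brecht, T.~Laurent, and X.~Bresson. Consistency of Cheeger and ratio graph cuts. {\em J. Mach. Learn. Res.}, 17, 2016.

\bibitem{Gold2} J.~Gold. Intrinsic isoperimetry of the giant component of supercritical bond percolation in dimension two. {\em Electron. J. Probab.}, 23, 2018.

\bibitem{Gold3} J.~Gold. Isoperimetry in supercritical bond percolation in dimensions three and higher. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 54, 2018.

\bibitem{HK} L.~Hagen and A.~B. Kahng. New spectral methods for ratio cut partitioning and clustering. {\em IEEE Trans. Comput.-Aided Des.}, 11, 1992.

\bibitem{LSS} T.~M. Liggett, R.~H. Schonmann, and A.~M. Stacey. Domination by product measures. {\em Ann. Probab.}, 25, 1997.

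\bibitem{Maggi} F.~Maggi. {\em Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

\bibitem{MLH} M.~Maier, U.~von Luxburg, and M.~Hein. How the result of graph clustering methods depends on the construction of the graph. {\em ESAIM Probab. Stat.}, 17, 2013.

\bibitem{Martin} J.~B. Martin. Linear growth for greedy lattice animals. {\em Stochastic Process. Appl.}, 98, 2002.

\bibitem{MP} T.~M\"uller and M.~D. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. {\em Ann. Appl. Probab.}, 30, 2020.

\bibitem{Penrose} M.~D. Penrose. {\em Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{PP} M.~D. Penrose and A.~Pisztora. Large deviations for discrete and continuous percolation. {\em Adv. Appl. Probab.}, 28, 1996.

\bibitem{PY} M.~D. Penrose and J.~E. Yukich. Weak laws of large numbers in geometric probability. {\em Ann. Appl. Probab.}, 13, 2003.

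\bibitem{SM} J.~Shi and J.~Malik. Normalized cuts and image segmentation. {\em IEEE Trans. Pattern Anal. Mach. Intell.}, 22, 2000.

\bibitem{Timar} \'A.~Tim\'ar. Boundary-connectivity via graph theory. {\em Proc. Amer. Math. Soc.}, 141, 2013.

\end{thebibliography}
\end{document}
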